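# Burn-in for Parallel MCMC on Finite State Spaces: Overlapping Cells Can Be Exponentially Faster than Disjoint Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

State space partitioning parallelizes Markov chain Monte Carlo (MCMC) by confining one chain to each of several cells. It presumes that a chain that is slow only because it has $n$ modes can be divided into $n$ fast chains. We settle whether this holds for burn-in, measured by total variation mixing time from the worst start, for lazy, irreducible, reversible chains on finite state spaces.

Suppose that after $t$ steps, from every start, the chain is within distance $1/4$ of some mixture of $n$ fixed distributions. Then the state space can be covered by at most $n$ overlapping cells whose restricted chains mix in $O(n^4\log^2(2n)\,t)$ steps, whatever the target and the number of states. For well separated modes the bound improves to $O(nt)$, which is optimal.

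For disjoint cells the presumption is false. For every $n\ge2$ and every large $t$, there is a chain with only two well separated modes for which every partition into at most $n$ cells has a cell with mixing time $e^{\Omega(t)}$. For fixed $n$ we prove a matching upper bound $e^{O(t)}$. The results concern the existence of cells, and not the cost of finding them or of estimating their weights.

## 1 INTRODUCTION

Running independent copies of a Markov chain on many cores reduces the variance of an MCMC estimate, but every copy still pays the full burn-in. For multimodal targets this is often the dominant cost. State space partitioning (VanDerwerken and Schmidler, 2013; Hallgren and Koski, 2014) addresses it by giving each core a cell and rejecting all moves that leave that cell. Basse, Pillai and Smith (2016) allow cells of very general shape and choose them by spectral clustering. They analyze the variance through spectral gaps, and their case for the method is conditional on the existence of a good partition. We study this existence question for burn-in. If a chain is slow only because it has $n$ modes, are there $n$ cells on which it is fast?

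Earlier theory falls into three groups: (i) *decomposition* theorems, (ii) *stratified* samplers and (iii) *higher-order spectral* bounds. The first group starts from given cells and bounds the convergence of the whole chain (Madras and Randall, 2002; Jerrum et al., 2004; Pillai and Smith, 2017). The second, which includes umbrella sampling, builds estimators from given overlapping cells (Torrie and Valleau, 1977; Dinner et al., 2020). The third relates the number of small eigenvalues to the number of bottlenecks (Lee, Oveis Gharan and Trevisan, 2014; Miclo, 2015; Li, 2026), and to convergence when the chain is started from samples of the target (Koehler, Lee and Vuong, 2025).

The closest result to ours belongs to the third group. Oveis Gharan and Trevisan (2014) prove that a graph without $n+1$ disjoint sets of small conductance has a partition into at most $n$ cells of large inner conductance; see Sun, Zhang and Zhou (2026) for recent algorithms. Passing from conductances or spectral gaps to burn-in costs a factor $\log(1/\pi_{\min})$, where $\pi_{\min}$ is the smallest stationary probability. On $\{0,1\}^d$ this factor is at least of order $d$. We know of no earlier general existence theorem that avoids it. One difficulty is that mixing times, unlike spectral gaps, can change by an unbounded factor under bounded changes of the transition probabilities (Ding and Peres, 2013).

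### 1.1 Our Contributions

We work with finite, lazy, irreducible, reversible chains. We introduce a parameter $T_n$, the largest time for which $n+1$ disjoint sets can each hold the chain. It is at most $4t$ under the hypothesis in the abstract, and $T_1$ is equivalent to the mixing time.

We prove that every such chain has a cover by at most $n$ cells whose restricted chains mix in time $O(n^4\log^2(2n)\,T_n)$. No separation between the modes is assumed. A variant writes the target exactly as a mixture of at most $n$ components with the same bound. For modes that are separated at time $t$, in the sense of Definition 4.1, we find the optimal order $nt$ (Theorem 5.2).

We then show that requiring the cells to be disjoint changes the worst-case answer from linear to exponential. For fixed $n$, some partition always achieves $e^{O(T_n)}$. There are chains with two separated modes on which no partition into a prescribed number of cells does better than $e^{\Omega(t)}$ (Theorem 5.4). This lower bound applies to every rule for choosing the partition, including spectral clustering.

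## 2 Intuition Behind Overlap

Throughout, $c$ and $C$ denote positive universal constants, and the following is in force.

**Assumptions 2.1.** The state space $\Omega$ is finite. The kernel $K$ is irreducible, reversible with respect to $\pi$, and lazy: $K(x,x)\ge1/2$ for all $x$.

For a nonzero function $\psi:\Omega\to[0,1]$, define a kernel on $\{\psi>0\}$ by
$$
K^\psi(x,y)=K(x,y)\psi(y)\qquad(y\ne x), \tag{1}
$$
with the remaining probability placed at $x$. It is lazy and reversible with respect to $\psi\pi/\pi(\psi)$. For a set $D$ we write $K^D=K^{\mathbf 1_D}$. This is the restricted chain, which rejects moves out of $D$. If $K$ is a Metropolis–Hastings kernel, then $K^D$ is the Metropolis–Hastings kernel with the same proposal and target $\pi(\cdot\mid D)$, as used by Basse, Pillai and Smith.

The mixing time $t_{\rm mix}(P)$ of such a kernel $P$ is the least $s$ for which every row of $P^s$ is within total variation distance $1/4$ of its target. It is infinite if $P$ is reducible.

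Let $\tau_S=\min\{s\ge0:X_s\in S\}$. The *depth* of a set $B$ is
$$
e(B)=\max_x\mathbb E_x\tau_{B^c},
$$
so that $e(\emptyset)=0$ and $e(\Omega)=\infty$. For $1\le n<|\Omega|$, put
$$
T_n=\max_{B_0,\dots,B_n\ \text{disjoint}}\ \min_{0\le j\le n}e(B_j). \tag{2}
$$
Then $1\le T_n<\infty$. This is a worst-start analogue of the multi-way Dirichlet eigenvalues in Miclo (2015). The next result explains its meaning.

**Proposition 2.2.**

1. If there are distributions $\nu_1,\dots,\nu_n$ such that every row of $K^t$ is within total variation distance $1/4$ of some mixture of them, then $T_n\le4t$.
2. We have $T_1/4\le t_{\rm mix}(K)\le CT_1$.

For comparison, we record what conductance methods give. Reversibility implies $\pi(B)\le e(B)\sum_{x\in B}\pi(x)K(x,B^c)$ for $B\neq\Omega$. Hence among any $n+1$ disjoint nonempty sets, one has conductance at least $1/T_n$. Theorem 1.5 of Oveis Gharan and Trevisan (2014) then provides a partition into at most $n$ cells $\Omega_i$ with inner conductance at least $c/(n^2T_n)$. By Cheeger's inequality,
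$$
t_{\rm mix}(K^{\Omega_i})\le Cn^4\,T_n^2\log(1/\pi_{\min}). \tag{3}
$$
The following example suggests why the last factor cannot simply be dropped. It is made rigorous in Section 4.2 and Theorem 5.4.

**Example 2.3 (Two States Between Two Modes).** Consider a walk on a weighted graph whose vertices have levels, with two modes at level $0$. A state $y$ has an edge of weight $5$ up to a state $x$. It also has two downward edges of weight $3$, one into each cell. The state $x$ has two further edges of weight $45$ at its own level, again one into each cell. The unrestricted walk drifts downward at both states.

If a partition separates $x$ from $y$, then $x$ loses its only way down. If it keeps them together, then $y$ loses a downward edge and its drift is reversed. The damage is small, but it cannot be avoided, and it can be compounded from level to level. With overlapping cells, states that can reach both modes may lie in both cells, so these edges need not be cut.

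## 3 Methods

The construction first finds a core for each mode. It then grows a cell around each core by solving an optimal stopping problem.

Fix a cost $\epsilon>0$ per step. For $S\subset B\subset\Omega$, let
$$
V_{S,B}(x)=\sup_\sigma\big\{\mathbb P_x(\tau_S\le\sigma,\ \tau_S<\tau_{B^c})-\epsilon\,\mathbb E_x\sigma\big\}, \tag{4}
$$
where $\sigma$ ranges over stopping times of finite mean. This is the value of trying to reach $S$ inside $B$ when one may give up at any time. It lies in $[0,1]$ and is nondecreasing in both $S$ and $B$. It equals $1$ on $S$ and $0$ off $B$, and conditioning on the first step gives the Bellman equation
$$
V_{S,B}=\max\{0,\ KV_{S,B}-\epsilon\}\qquad\text{on }B\setminus S. \tag{5}
$$

### 3.1 Find Cores

**Definition 3.1.** Let $0<\eta\le1$. An *$(\epsilon,\eta)$-system of $k$ cores* consists of disjoint sets $B_1,\dots,B_k$ and nonempty subsets $A_i\subset B_i$, with union $A=\bigcup_iA_i$, such that:

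* **(a)** $\epsilon\,\mathbb E_x\tau_A\le1/(2k)$ for every $x$.
* **(b)** Whenever $A_i$ is split into two disjoint, possibly empty, sets, one of them, $S$, satisfies $V_{S,B_i}\ge\eta$ on all of $A_i$.

Condition (a) says that the chain soon reaches some core. Condition (b) says that it can travel within a core without leaving the surrounding set $B_i$. Theorem 5.1 shows that such systems always exist. For the rest of this section we fix one.

### 3.2 Cover State Space

Define
$$
U_i=V_{A_i,\ \Omega\setminus(A\setminus A_i)},\qquad D_i=\{U_i>0\}. \tag{6}
$$
Taking $\sigma=\tau_A$ in (4) and using (a) gives $\sum_iU_i\ge1/2$. So the cells $D_i$ cover $\Omega$. Also $D_i\cap A=A_i$.

To obtain an exact mixture, choose for each $x$ an index $\iota(x)$ with $x\in D_{\iota(x)}$. Consider the equations
$$
\psi_i(x)=\mathbf 1_{D_i}(x)\,K\psi_i(x)+\mathbf 1\{i=\iota(x)\}\sum_{j:\,x\notin D_j}K\psi_j(x). \tag{7}
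$$
The right side maps the compact convex set $\{\psi_i\ge0,\ \sum_i\psi_i=1\}$ continuously into itself, so (7) has a solution in that set. Any such solution satisfies
$$
\psi_i=0\text{ off }D_i,\qquad \psi_i=1\text{ on }A_i,\qquad K\psi_i\le\psi_i\text{ on }D_i. \tag{8}
$$

### 3.3 Partition State Space

If disjoint cells are required, start from the disjoint sets $D_i'=\{V_{A_i,B_i}>0\}\subset B_i$, and place $D_i'$ in the cell $\Omega_i$. Let $u(x)$ be the expected hitting time of $\bigcup_iD_i'$ from $x$, and put $G=(2k+1)^{-u}$. Take the remaining states in increasing order of $u$. Assign each $x$ to a cell $\Omega_i$ that maximizes
$$
\sum_{y\in\Omega_i:\ u(y)<u(x)}K(x,y)G(y). \tag{9}
$$

### 3.4 Run Chains

**Proposition 3.2.** Given an $(\epsilon,\eta)$-system of cores, let $H=1/(\epsilon\eta)$. Then for every $i$,
$$
t_{\rm mix}(K^{D_i})\le CH,\qquad t_{\rm mix}(K^{\psi_i})\le CH,\qquad t_{\rm mix}(K^{\Omega_i})\le C\,9^H.
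$$

### 3.5 Estimating $\mu$

Let $\mu=\pi(h)$ and $w_i=\pi(\psi_i)$. Run independent chains $X^{(i)}$ with kernels $K^{\psi_i}$ and set
$$
\hat\mu=\sum_{i=1}^k\frac{w_i}{N}\sum_{s=1}^Nh(X_s^{(i)}). \tag{10}
$$
One may instead run the restricted chains $K^{D_i}$. In that case $w_i$ becomes $\pi(D_i)$, and $h(x)$ is divided by the number of cells that contain $x$.

## 4 Applications

### 4.1 Example 1: Separated Modes

Partitioning is mainly intended for chains that settle into a mode long before they leave it.

**Definition 4.1.** The chain has *$n$ separated modes at time $t\ge1$* if there are disjoint sets $B_1,\dots,B_n$ and distributions $\nu_1,\dots,\nu_n$ such that:

1. every row of $K^t$ is within total variation distance $10^{-3}$ of some mixture of the $\nu_i$;
2. $\mathbb P_{\nu_i}(\tau_{B_i^c}\le t)\le10^{-3}$ for every $i$.

In this case the cores are explicit.

**Proposition 4.2.** Under Definition 4.1, the sets $B_i$ and $A_i=\{x:\mathbb P_x(\tau_{B_i^c}\le t)\le0.02\}$ form a $(1/(4nt),\,1/6)$-system of $n$ cores.

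The extremal example is a *star*. For $t\ge16$, it has states $z,a_1,\dots,a_n$, and its only nonzero off-diagonal entries are
$$
K(z,a_j)=\frac8{nt},\qquad K(a_j,z)=\frac{10^{-4}}{nt}. \tag{11}
$$

### 4.2 Example 2: Why Overlap?

We now build the chain that defeats every partition. Fix integers $n\ge2$ and $t\ge2\cdot10^6$, and put
$$
\ell=\lfloor t/10^6\rfloor,\qquad M=(5/4)^{(\ell-1)/2},\qquad R=\lceil2\ell M\rceil,\qquad\delta=\frac1{4000\,\ell^3M}.
$$
We specify a graph with edge weights and vertex masses. For $y\ne x$, the probability $K(x,y)$ is the total weight of the edges between $x$ and $y$, divided by the mass of $x$. Thus $K$ is reversible, and $\pi$ is proportional to mass. Each vertex also has a level in $\{0,\dots,\ell\}$. Two special vertices $a_1,a_2$ have level $0$.

**Lists and blocks.** A *list* is an array of vertices $v_{i,j}$, for $i\in\{1,2\}$ and $0\le j\le\ell$, such that $v_{i,0}=a_i$ and $v_{i,j}$ has level at most $j$. Repetitions are allowed. A *block* on this list consists of the following new vertices and edges, for $i\in\{1,2\}$ and $1\le j<\ell$.

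| New vertex | Level | Neighbors (edge weight) |
|---|---|---|
| $p_i$ | $\ell$ | $v_{i,\ell-1}$ (1) |
| $z_{i,j}$ | $j$ | $v_{i,j+1}$ (5), $v_{i,j-1}$ (6) |
| $x_j$ | $j+1$ | $v_{1,j+1}$ (45), $v_{2,j+1}$ (45), $y_j$ (5) |
| $y_j$ | $j$ | $v_{1,j-1}$ (3), $v_{2,j-1}$ (3), $x_j$ (5) |

There is a single edge between $x_j$ and $y_j$. Each new vertex has mass $200$. In a block of *generation* $g$, all these weights and masses are multiplied by $\delta^g$.

**The tree of blocks.** The root block has generation $0$ and is built on the list $v_{i,j}=a_i$. A block of generation $g<R$ has one child for each of its new vertices $z$ and each $i\in\{1,2\}$. This child has generation $g+1$. Its list is obtained from the parent's list by replacing $v_{i,j}$ with $z$, where $j$ is the level of $z$.

**The chain.** Take $n$ copies of this graph that share only $a_1$ and $a_2$. Let $\Sigma$ be the total mass of the non-special vertices, and give each $a_i$ the mass $10^4tM\Sigma$.

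## 5 Convergence and Optimality

The proofs are collected in the Supplementary Material below.

### 5.1 Overlapping Cells

The main structural result is that cores exist without any separation assumption.

**Theorem 5.1 (Existence of Cores).** Let Assumptions 2.1 hold and let $1\le n<|\Omega|$. There is an $(\epsilon,\eta)$-system of at most $n$ cores with
$$
\frac1{\epsilon\eta}\le Cn^4\log^2(2n)\,T_n.
$$

**Theorem 5.2 (Overlapping Cells).** Let Assumptions 2.1 hold and let $1\le n<|\Omega|$.

1. For some $k\le n$, there are sets $D_1,\dots,D_k$ covering $\Omega$, and nonnegative functions $\psi_1,\dots,\psi_k$ summing to $1$, such that
$$
\max_i\ \max\{t_{\rm mix}(K^{D_i}),\ t_{\rm mix}(K^{\psi_i})\}\le Cn^4\log^2(2n)\,T_n.
$$
2. If the chain has $n$ separated modes at time $t$, the right side can be replaced by $Cnt$.
3. The order $nt$ is optimal. For $t\ge16$, the star (11) has $n$ separated modes at time $t$. Among any $k\le n$ nonzero functions $\psi_i:\Omega\to[0,1]$ whose supports cover the star, one has $t_{\rm mix}(K^{\psi_i})\ge nt/32$.

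**Corollary 5.3.** Let $\bar t$ be the bound in part 1 or part 2 of Theorem 5.2, and let $|h|\le1$. For arbitrary starting points $X_0^{(i)}\in\{\psi_i>0\}$, the estimator (10) with the exact weights satisfies
$$
\mathbb E(\hat\mu-\mu)^2\le C\Big(\frac{\bar t}{N}\sum_iw_i^2+\frac{\bar t^{\,2}}{N^2}\Big).
$$

### 5.2 Disjoint Cells

**Theorem 5.4 (Disjoint Cells).**

1. Let Assumptions 2.1 hold and let $1\le n<|\Omega|$. There is a partition into at most $n$ cells with
$$
\max_it_{\rm mix}(K^{\Omega_i})\le\exp\big(Cn^4\log^2(2n)\,T_n\big).
$$
2. There is a universal $t_0$ such that, for all integers $t\ge t_0$ and $n\ge2$, the chain of Section 4.2 satisfies Assumptions 2.1 and has two separated modes at time $t$. Every partition of its state space into at most $n$ cells satisfies
$$
\max_it_{\rm mix}(K^{\Omega_i})\ge\max\Big\{e^{ct},\ \frac c{t^2}\log\frac1{n\pi_{\min}}\Big\}.
$$

On the chain in part 2, two overlapping cells achieve mixing time $O(t)$, by Theorem 5.2. That chain also has $T_n\le T_2\le4t$. So, for fixed $n\geq 2$, the exponential in part 1 is necessary, and (3) is sharp on this chain up to a power of $t$.

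### 5.3 Scope of the Bounds

The lower bound concerns the worst starting state. In our example the bad states have very small stationary probability, and a chain started at the mode of its cell needs no burn-in. The example also has $\log(1/\pi_{\min})$ exponential in $t$, which (3) shows to be unavoidable for fixed $n$.

The upper bounds are existence statements. We do not give an efficient way to find the cells or their weights. Without separation of the modes, the optimal dependence on $n$ in Theorem 5.2 remains open: it lies between $n$ and $n^4\log^2(2n)$.

## SUPPLEMENTARY MATERIAL

### S1 Preliminaries and Proof of Proposition 2.2

Let $P$ be a kernel on a finite set, let $g$ be a function, and let $\sigma$ be a stopping time of finite mean. Dynkin's formula states that
$$
\mathbb E_xg(X_\sigma)=g(x)-\mathbb E_x\sum_{s<\sigma}(I-P)g(X_s).
$$
We use three elementary facts, in which $\lambda>0$ and depths refer to $P$.

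* **(F1)** If $(I-P)g\le\lambda$ on $\{g>0\}$, then $e(\{g>0\})\ge(\max g)/\lambda$.
* **(F2)** If $Pg\ge g+\lambda$ off $S$, then $\mathbb E_x\tau_S\le(\max g-\min g)/\lambda$ for all $x$.
* **(F3)** If two distinct states are each left with probability at most $q$ per step, then $t_{\rm mix}(P)\ge1/(4q)$.

For (F1), we may assume that the depth is finite. Start at a maximizer of $g$ and stop on leaving $\{g>0\}$. For (F2), stop at $\tau_S\wedge s$ and let $s\to\infty$. For (F3), at any time $s<1/(4q)$ each of the two chains is at its starting state with probability greater than $3/4$. Their laws are then more than $1/2$ apart.

We also use the following theorem of Peres and Sousi (2015) and Oliveira (2012), which builds on Aldous (1982). For a finite, lazy, irreducible, reversible kernel $P$ with stationary law $\nu$,
$$
t_{\rm mix}(P)\le C\max_{x,\ E:\,\nu(E)\ge1/4}\mathbb E_x\tau_E. \tag{12}
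$$

**Lemma S1.** Let $P$ be a lazy kernel on a finite set, reversible with respect to a law $\nu$ of full support. Suppose that, whenever the set is split in two, one of the two parts has expected hitting time at most $H$ from every state. Then $t_{\rm mix}(P)\le CH$.

*Proof.* By hypothesis, no two disjoint sets both have depth greater than $H$. A reducible reversible chain has two disjoint nonempty closed sets, so $P$ is irreducible.

Fix $E$ with $\nu(E)\ge1/4$, and solve $(I-P)f=\nu(E)-\mathbf 1_E$. Add a constant so that $\max f=-\min f$. Since $|(I-P)f|\le1$, fact (F1) shows that $\{f>0\}$ and $\{f<0\}$ both have depth at least $\max f$. Hence $|f|\le H$. Applying (F2) to $-f$ gives $\mathbb E_x\tau_E\le8H$, and (12) finishes the proof. ∎

*Proof of Proposition 2.2.* Suppose that $B_0,\dots,B_n$ are disjoint and all have depth greater than $4t$. Let $x_j$ attain $e(B_j)$. The Markov property gives
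$$
e(B_j)\le t+e(B_j)\,\mathbb P_{x_j}(\tau_{B_j^c}>t),
$$
so $K^t(x_j,B_j)>3/4$. Therefore $\nu_i(B_j)>1/2$ for some $i$. Two of the $n+1$ disjoint sets must share the same $i$, which is impossible. This proves part 1.

Taking $n=1$ and $\nu_1=\pi$ gives the first inequality in part 2. The second is Lemma S1. ∎

### S2 Proof of Proposition 3.2

Fix $i$. Each of the three chains has a state space containing $A_i$. Any splitting of that space induces a splitting of $A_i$. By Lemma S1 and condition (b), it suffices to bound the hitting time of a set $S\subset A_i$ such that $V:=V_{S,B_i}\ge\eta$ on $A_i$.

**A drift function.** For any $B^+\supset B_i$, put
$$
U=V_{A_i,B^+},\qquad D=\{U>0\},\qquad F=\max\{V,\eta U\}.
$$
Monotonicity gives $0\le F\le U\le1$, so $F$ vanishes off $D$. We claim that
$$
KF\ge F+1/H\qquad\text{on }D\setminus S. \tag{13}
$$
Let $x\in D\setminus S$, so that $F(x)>0$. If $F(x)=V(x)$, then $x\in B_i\setminus S$, and (5) gives $KF(x)\ge KV(x)=F(x)+\epsilon$. Otherwise $V(x)<\eta U(x)$, which forces $x\notin A_i$. Then (5) gives $KF(x)\ge\eta KU(x)=F(x)+\eta\epsilon$. This proves (13).

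**The cover.** Take $B^+=\Omega\setminus(A\setminus A_i)$, so that $U=U_i$ and $D=D_i$. Since $F$ is nonnegative and vanishes off $D_i$, we have $K^{D_i}F\ge KF$ on $D_i$. By (13) and (F2), the chain $K^{D_i}$ hits $S$ in expected time at most $H$.

**The mixture.** Keep the same $F$. By (5) and (8), the function $U_i-\psi_i$ vanishes outside $D_i\setminus A_i$, and on that set it satisfies $K(U_i-\psi_i)\ge U_i-\psi_i+\epsilon$. Its maximum therefore cannot be attained in $D_i\setminus A_i$. Hence $F\le U_i\le\psi_i$, and $\{\psi_i>0\}=D_i$.

The function $g=F/\psi_i$ maps $D_i$ into $[0,1]$. For $x\in D_i\setminus S$, the calculation underlying Doob's transform gives
$$
\begin{aligned}
K^{\psi_i}g(x)-g(x)&=\sum_{y\in D_i}K(x,y)\psi_i(y)\big(g(y)-g(x)\big)\\
&=KF(x)-g(x)K\psi_i(x)\\
&\ge KF(x)-F(x)\ \ge\ 1/H.
\end{aligned}
$$
Again the expected hitting time of $S$ is at most $H$.

**The partition.** Now take $B^+=B_i$, so that $D=D_i'$. Define $g=3^{HF}G\,\mathbf 1_{\Omega_i}$. We claim that $Kg\ge2g$ on $\Omega_i\setminus S$.

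First let $x\in\Omega_i\setminus D_i'$. Then $Ku(x)=u(x)-1$, so Jensen's inequality gives $KG(x)\ge(2k+1)G(x)$. States $y$ with $u(y)\ge u(x)$ contribute at most $G(x)$ to $KG(x)$. The largest of the $k$ sums (9) is thus at least $2G(x)$. Since $g\ge G\mathbf 1_{\Omega_i}$ and $g(x)=G(x)$, the claim holds at $x$.

Next let $x\in D_i'\setminus S$. We have $g=3^{HF}$ on $D_i'$ and $3^{HF}=1$ elsewhere, so $g\ge3^{HF}-1$ everywhere. Jensen's inequality and (13) give $Kg(x)\ge3g(x)-1\ge2g(x)$. This proves the claim.

By (a), $u\le1/(2k\epsilon)$. Hence on $\Omega_i$,
$$
e^{-H}\le(2k+1)^{-1/(2k\epsilon)}\le g\le3^H.
$$
So $K^{\Omega_i}g\ge Kg\ge g+e^{-H}$ on $\Omega_i\setminus S$. By (F2), the expected hitting time of $S$ is at most $(3e)^H\le9^H$. ∎

### S3 Proof of Theorem 5.1

Oveis Gharan and Trevisan (2014) also obtain cores from an extremal family of disjoint sets. Here the family maximizes a concave function of the depths.

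Write $T=T_n$ and $L=I-K$, and set
$$
W=(21n)^2T,\qquad\beta^*=256\log^2(4n),\qquad\epsilon=\frac1{(2n+5\beta^*)W},\qquad\eta=\frac1{42n\beta^*}.
$$
These values satisfy the claimed bound on $1/(\epsilon\eta)$. Let $\bar e(B)=\min\{e(B),W\}$.

**Step 1: an extremal family.** Among all families of disjoint nonempty subsets of $\Omega$, choose one that maximizes
$$
\Phi=\sum_i\Big(\sqrt{\bar e(B_i)}-\sqrt T\Big),
$$
and has the fewest members subject to this. Every term is then positive. By (2), the family has at most $n$ members. Put
$$
b_i=\bar e(B_i),\qquad\rho_i=\sqrt{T/b_i}\ \ge\ \frac1{21n}.
$$
Replacing $B_i$ by two disjoint subsets $B',B''$ cannot increase $\Phi$. Hence
$$
\sqrt{\bar e(B')/b_i}+\sqrt{\bar e(B'')/b_i}\le1+\rho_i. \tag{14}
$$
This also holds if one of the subsets is empty, because depth is monotone.

Let $\varphi_i(x)=\mathbb E_x\tau_{B_i^c}/e(B_i)$, or $\varphi_i\equiv1$ if $B_i=\Omega$. Then $\varphi_i\geq0$ has maximum $1$, vanishes off $B_i$, and satisfies $L\varphi_i\le1/b_i$ on $B_i$. By (F1),
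$$
\bar e(\{\varphi_i>\theta\})\ge(1-\theta)b_i\qquad(\theta\ge0). \tag{15}
$$
Discard the sets with $\rho_i>1/20$. For each remaining set, define $A_i=\{\varphi_i>\rho_i\}$, and let $A$ be the union of these.

**Step 2: condition (a).** We may assume $A\ne\Omega$. Compare the extremal family with the family consisting of the sets $A_i$ and $A^c$.

By (15), $\sqrt{\bar e(A_i)}\ge(1-\rho_i)\sqrt{b_i}=\sqrt{b_i}-\sqrt T$. So replacing a retained $B_i$ by $A_i$ lowers $\Phi$ by at most $\sqrt T$. Dropping a discarded set lowers it by at most $19\sqrt T$. Maximality gives
$$
\sqrt{\bar e(A^c)}\le(19n+1)\sqrt T<\sqrt W.
$$
Thus $e(A^c)<W$. In particular $A\ne\emptyset$, so at least one set is retained. Also $\epsilon\,e(A^c)\le1/(2n)$, which gives (a).

**Step 3: choosing a side.** Fix a retained index $i$, and write $B,b,\rho,\varphi$ for $B_i,b_i,\rho_i,\varphi_i$. For $S\subset A_i$, let
$$
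r_S(\beta)=\max_x\big(\varphi(x)-\beta V_{S,B}(x)\big)_+.
$$
This is nonincreasing in $\beta$.

Let $1\le\beta\le\beta^*$ and $\theta\ge0$. The set $\{\varphi-\beta V_{S,B}>\theta\}$ lies in $B\setminus S$. On it, (5) gives $LV_{S,B}\ge-\epsilon$, and so
$$
L(\varphi-\beta V_{S,B})\le1/b+\beta^*\epsilon\le1.2/b.
$$
By (F1),
$$
\bar e(\{\varphi-\beta V_{S,B}>\theta\})\ge\frac{(r_S(\beta)-\theta)_+}{1.2}\,b. \tag{16}
$$

Now split $A_i$ into $S$ and $S'$. Take $\beta=1$ and $\theta=\rho$. The set in (16) lies in $A_i\setminus S=S'$, and the corresponding set for $S'$ lies in $S$. They are disjoint, so (14) applies. After exchanging the names of $S$ and $S'$ if necessary,
$$
r_S(1)\le\rho+1.2\Big(\frac{1+\rho}2\Big)^2\le0.4.
$$
From now on write $r=r_S$ and $V=V_{S,B}$.

**Step 4: improving the bound.** Let $1\le\beta\le\beta^*/4$. Consider
$$
B'=\{\varphi>4\beta V\},\qquad B''=\{\varphi>\tfrac43r(\beta)\}.
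$$
On $B'$ we have $\varphi\le r(\beta)+\beta V<r(\beta)+\varphi/4$. So $B'$ and $B''$ are disjoint subsets of $B$. By (16) and (15),
$$
\frac{\bar e(B')}b\ge\frac{r(4\beta)}{1.2},\qquad\frac{\bar e(B'')}b\ge1-\tfrac43r(\beta)\ge(1-r(\beta))^2,
$$
where the last inequality uses $r(\beta)\le2/3$. Substituting in (14) gives
$$
r(4\beta)\le1.2\,\big(r(\beta)+\rho\big)^2. \tag{17}
$$

Put $r_j=r(4^j)$. Since $r_0\le0.4$ and $\rho\le0.05$, we obtain $r_1\le0.25$, $r_2\le0.11$ and $r_3\le0.031$. In particular $11r_3\le1/e$.

Let $J$ be the least integer with $2^J\ge\log(4n)$. Then $4^{J+3}\le\beta^*$. Suppose that $r_{J+3}>\rho/2$. By monotonicity, $\rho<2r_j$ for all $j\le J+3$, so (17) gives $r_{j+1}\le11r_j^2$ for $j<J+3$. Therefore
$$
r_{J+3}\le\frac{e^{-2^J}}{11}\le\frac1{44n}<\frac\rho2,
$$
a contradiction.

Hence $r(\beta^*)\le\rho/2$. On $A_i$ we have $\varphi>\rho$, and so $V\ge\rho/(2\beta^*)\ge\eta$. This is condition (b). ∎

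### S4 Proofs of Proposition 4.2, Theorem 5.2 and Corollary 5.3

*Proof of Proposition 4.2.* We have $A_i\subset B_i$, and Markov's inequality gives $\nu_i(A_i)\ge0.95$. Thus $K^t(x,A)\ge1/2$ for every $x$, and $\mathbb E_x\tau_A\le2t$. This is (a).

Let $x\in A_i$, and let $\sum_j\alpha_j\nu_j$ be a mixture within distance $10^{-3}$ of $K^t(x,\cdot)$. Since $\nu_j(B_i)\le10^{-3}$ for $j\ne i$,
$$
0.98\le K^t(x,B_i)\le\alpha_i+0.002.
$$
Given a splitting of $A_i$, choose a part $S$ with $\nu_i(S)\ge0.475$. Then $K^t(x,S)\ge0.45$ for every $x\in A_i$. Taking $\sigma=t$ in (4) yields
$$
V_{S,B_i}(x)\ge0.45-0.02-\tfrac14\ge\tfrac16.\qquad∎
$$

*Proof of Theorem 5.2.* Parts 1 and 2 follow from Proposition 3.2, combined with Theorem 5.1 and Proposition 4.2 respectively.

The star is lazy, irreducible and reversible. It satisfies $K^t(x,z)\le e^{-8}+10^{-4}<10^{-3}$ for every $x$. So Definition 4.1 holds with $B_j=\{a_j\}$ and $\nu_j$ the point mass at $a_j$.

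If at most $n$ supports cover the $n+1$ states, one of them contains two states. Either it contains two of the $a_j$, or it equals $\{z,a_j\}$ for some $j$. In both cases the corresponding chain has two states that are each left with probability at most $8/(nt)$. Part 3 follows from (F3). ∎

*Proof of Corollary 5.3.* After $s$ steps, each chain is within total variation distance $2^{-\lfloor s/\bar t\rfloor}$ of its target, from every start. So the bias of each sample average is at most $C\bar t/N$. By the Markov property, the covariance of two terms at lag $s$ is at most $C2^{-\lfloor s/\bar t\rfloor}$ in absolute value. So the variance of each average is also at most $C\bar t/N$. The result follows because the chains are independent, $\sum_iw_i=1$, and $\mu=\sum_i\pi(\psi_ih)$. ∎

### S5 Proof of Theorem 5.4

Part 1 follows from Theorem 5.1 and Proposition 3.2. We prove part 2.

**Step 1: the chain has two separated modes.** A block has at most $4\ell$ new vertices and at most $8\ell$ children. Its total unscaled edge weight is at most $123\ell$.

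Let $z$ be a new vertex of a block of generation $g$. Every edge at $z$ belongs either to that block or to one of its descendants. Call edges of the second kind *late* at $z$. Their total weight is at most
$$
\sum_{s\ge1}(8\ell)^s\,123\ell\,\delta^{g+s}\le2000\,\ell^2\delta^{g+1}.
$$
So the probability of leaving $z$ along a late edge is at most
$$
\gamma:=10\ell^2\delta=\frac1{400\,\ell M}.
$$
The edges of its own block have unscaled weight at most $95$ at $z$, so $K(z,z)\ge1-95/200-\gamma\ge1/2$. Consequently the edges at $a_i$ have total weight at most $\Sigma$, and $a_i$ is left with probability at most $1/(10^4tM)$. The graph is connected, so Assumptions 2.1 hold.

For each new vertex, the table shows that the sum over its own block's edges of the unscaled weight times the decrease in level is at least $1$. From any non-special vertex, the expected decrease in level in one step is therefore at least $1/200-\gamma\ell\ge1/400$. By (F2),
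$$
\mathbb E_x\tau_{\{a_1,a_2\}}\le400\,\ell.
$$
Markov's inequality now gives $K^t(x,\{a_1,a_2\})\ge1-4\cdot10^{-4}-10^{-4}$ for every $x$. So Definition 4.1 holds with $B_i=\{a_i\}$ and $\nu_i$ the point mass at $a_i$.

**Step 2: reduction to two cells.** Suppose, for a contradiction, that some partition into at most $n$ cells has all its mixing times smaller than $M/2$. Every cell is then connected. By (F3), $a_1$ and $a_2$ lie in different cells, which we call $\Omega_1$ and $\Omega_2$. Each of the at most $n-2$ other cells lies within a single copy of the graph. So some copy is contained in $\Omega_1\cup\Omega_2$, and we work in that copy.

For $x\in\Omega_i$, let $u(x)$ be the expected hitting time of $a_i$ under $K^{\Omega_i}$. The state $a_i$ carries at least $3/4$ of the mass of $\Omega_i$. After one mixing time, the chain is thus at $a_i$ with probability at least $1/2$, from any start. Hence
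$$
0\le u<M\qquad\text{on }\Omega_1\cup\Omega_2.
$$
For a non-special vertex $z\in\Omega_i$, we have $\sum_{y\in\Omega_i}K(z,y)(u(z)-u(y))=1$. Late edges contribute at most $\gamma M\le1/2$ to this sum. Multiplying by $200$ gives
$$
\sum\omega(z,y)\big(u(z)-u(y)\big)\ge100. \tag{18}
$$
Here $\omega$ denotes the unscaled weights, and the sum runs over the edges at $z$ that belong to its own block and have their other endpoint in $\Omega_i$.

**Step 3: a block produces a slower vertex.** Call a list *proper* if $v_{i,j}\in\Omega_i$ for all $i,j$.

*Claim.* Every block on a proper list has a new vertex $z$ such that
$$
u(z)>u(v_{i,j})+1,
$$
where $\Omega_i$ is the cell containing $z$ and $j$ is the level of $z$.

Suppose that the claim fails. Write $u_{i,j}=u(v_{i,j})$ and $d_{i,j}=u_{i,j+1}-u_{i,j}$. The sum in (18) cannot be empty, so $p_i$ and all the $z_{i,j}$ lie in $\Omega_i$.

At $p_i$, (18) gives $u_{i,\ell}+1\ge u(p_i)\ge u_{i,\ell-1}+100$. In particular,
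$$
d_{i,\ell-1}\ge1\qquad(i=1,2). \tag{19}
$$
At $z_{i,j}$, it gives $11(u_{i,j}+1)\ge5u_{i,j+1}+6u_{i,j-1}+100$. Hence
$$
d_{i,j-1}\ge\tfrac56\,d_{i,j}\qquad(i=1,2;\ 1\le j<\ell). \tag{20}
$$
So all the $d_{i,j}$ are positive.

Now fix $1\le j<\ell$, and let $\Omega_i$ be the cell containing $x_j$. If $y_j\notin\Omega_i$, then (18) gives $u(x_j)\ge u_{i,j+1}+100/45$, and $x_j$ would satisfy the claim. So $y_j\in\Omega_i$. Applying (18) at both vertices,
$$
50\,u(x_j)\ge45\,u_{i,j+1}+5\,u(y_j),\qquad 8\,u(y_j)\ge5\,u(x_j)+3\,u_{i,j-1}+100.
$$
Eliminating $u(x_j)$ gives $7.5\,u(y_j)\ge4.5\,u_{i,j+1}+3\,u_{i,j-1}+100$. Since $u(y_j)\le u_{i,j}+1$, we conclude that
$$
d_{i,j-1}\ge\tfrac32\,d_{i,j}\qquad\text{for this }i. \tag{21}
$$

Combine (21) with (20) for the other cell. For every $1\le j<\ell$,
$$
d_{1,j-1}\,d_{2,j-1}\ge\tfrac54\,d_{1,j}\,d_{2,j}.
$$
With (19), this gives $d_{1,0}d_{2,0}\ge(5/4)^{\ell-1}=M^2$. But $d_{i,0}=u_{i,1}<M$. This contradiction proves the claim.

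**Step 4: conclusion.** The list of the root block is proper. From a block on a proper list, move to the child indexed by the pair $(z,i)$ given by the claim. The child's list is again proper, and the sum
$$
\sum_{i=1}^2\sum_{j=1}^\ell u(v_{i,j})
$$
has increased by more than $1$. After $R$ moves this sum exceeds $R\ge2\ell M$. That is impossible, since it has $2\ell$ terms, each smaller than $M$.

So every partition into at most $n$ cells has a cell with mixing time at least $M/2$. For $t\ge t_0$, this is at least $e^{ct}$.

Finally, $\Sigma\le800\,\ell n\sum_{g\ge0}(8\ell\delta)^g\le1600\,\ell n$, and every vertex has mass at least $\delta^R$. Therefore
$$
\log\frac1{n\pi_{\min}}\le R\log(1/\delta)+\log(Ct^2M)\le Ct^2M,
$$
which gives the second term of the lower bound. ∎
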